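# Tight Exponents for Query Selection in Overloaded Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a maximum-weight schedulable set of periodic data collection queries in an overloaded Wireless Sensor Network (WSN). The network is a unit disk graph with $k$ sinks and preemptive transmissions, under the protocol or RTS/CTS model with interference range $\rho\ge2$. For one sink, the known approximation ratio is $O(\rho^2)$. We first obtain ratio $O(\rho k)$ under the deadline assumption of that result, provided that each query is schedulable alone. We then let the selected queries run at a fixed speed $s>1$, while the optimum runs at speed one. If data units are divisible and deadlines are at least two periods, a randomized algorithm achieves ratio $O(\rho k^{1/\lceil s\rceil}\log^3(2k))$. Finally, we prove that for every fixed $s\ge1$ it is NP-hard to lower either the exponent $1$ of $\rho$ or the exponent $1/\lceil s\rceil$ of $k$, even in tree networks.

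## I. Introduction

A WSN often serves several control applications, each of which needs periodic readings from its own set of sensors. When their queries exceed the capacity of the network, some must be dropped. Xu, Li and Song [1], [2] reduced this decision to a knapsack problem, in which the size of a query is the load it puts on the sink. Their approximation ratio is $\Theta(\rho^2)$ under the protocol model, where $\rho$ is the interference range. The factor $\rho^2$ comes from a route that winds through a whole interference region, and they show that such a route can be unavoidable. They also suggest serving queries in part by dropping some packets.

In this paper we ask how much of this loss is inherent in selecting queries, and how much can be recovered by thinning the selected ones. Sampling a query $s$ times less often has the same effect on load as transmitting $s$ times faster, so we call $s$ the *speed*. We also allow $k$ sinks, any of which may receive the data. The setting of [1] is $k=s=1$.

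Our contributions are as follows. First, we give necessary and sufficient conditions for schedulability in terms of a query size that accounts for distance. They yield an $O(\rho k)$-approximation at unit speed when each query is schedulable alone (Theorem 3). For one sink this replaces $\rho^2$ by $\rho$, under the deadline assumption of [1].

Second, for each fixed $s>1$ we give a randomized $O(\rho k^{1/\lceil s\rceil}\log^3(2k))$-approximation, for divisible data units and deadlines of at least two periods (Theorem 4). This is our main result. The difficulty is that the number of bottlenecks is not bounded in terms of $\rho$ and $k$, and that uncrossing the routes of two queries can make one of them unschedulable. We reroute by a stable matching and then count the remaining conflicts with separators.

Third, we prove that both exponents are optimal (Theorem 5). Thus no constant speed lowers the exponent of $\rho$, while the exponent of $k$ falls in steps. Giving up one percent of the samples lowers it from $1$ to $1/2$. It stays at $1/2$ until more than half of the samples are given up, and then becomes $1/3$.

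**Related Work:** We know of no improvement on the ratio of [1], [2] for this problem. Bonifaci *et al.* [3] used extra speed in wireless gathering to minimize flow time. Linear programs with local interference constraints are standard for fractional throughput [4], [5], where a demand need not be accepted in full. Our passage from local to global schedules is the shifting method of [6].

Ratios of the form $m^{1/B}$ are familiar for packing programs with $m$ constraints of capacity about $B$. The upper bounds use randomized rounding [7], and Chekuri and Khanna [8] proved lower bounds by assigning a constraint to each small clique of a graph. Our reductions realize their idea with the winding routes of [1]. The upper bounds for packing programs do not give Theorem 4, since here $m$ grows with the network.

Stable matchings were used to splice flow paths by Conforti, Hassin and Ravi [9]. We use the matroid version due to Fleiner [10]. Our counting uses the sampling method of Clarkson and Shor [11] and the optimal separator theorem for string graphs. That theorem was conjectured by Fox and Pach [12], nearly reached by Matoušek [13], and stated by Lee [14]. Lee's argument has a flaw, and we rely on the proof by Davies *et al.* [15].

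Section II defines the models. Section III treats unit speed and Section IV treats higher speeds. Section V proves the lower bounds, and Section VI concludes.

## II. System Models

A WSN is a connected graph $G$ on $n$ points of the plane, two points being adjacent when their distance is at most $1$. It has radius $R$, and $k$ of its nodes are sinks. A *link* is an ordered pair of adjacent nodes. The interference range $\rho\ge2$ is part of the input. All input numbers and the speed are rational.

In the Protocol Interference Model (PrIM), two distinct links conflict if the sender of one is within $\rho$ of the receiver of the other. In the RTS/CTS model, they conflict if an endpoint of one is within $\rho$ of an endpoint of the other. All results hold in both models. Links conflict if their senders are within $\rho-1$, and hence if they are within $\rho/2$. They do not conflict if their senders are more than $2\rho$ apart.

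There are $c$ queries. Query $i$ has a source set $S_i$, a weight $w_i>0$, a release time $a_i$, a period $p_i$ and a delay requirement $d_i$. At each time $a_i+jp_i$, $j\ge0$, every source in $S_i$ produces a data unit, which must reach a sink within time $d_i$. The unit has size $\chi_i$, meaning that it takes time $\chi_i/s$ to cross a link at speed $s$. Put $r_i=\chi_i/p_i$.

Transmissions may be preempted. We consider two delay models.

- *Whole units.* A unit is forwarded only after it has been received in full, and $d_i\ge2Rp_i$. This inequality is implied by the delay assumption of [1].
- *Divisible units.* A unit may be cut into packets that travel independently, and $d_i\ge2p_i$.

Let $\mathrm{OPT}$ be the maximum weight of a set of queries schedulable at speed $1$. A *$\beta$-approximation at speed $s$* returns a set of weight at least $\mathrm{OPT}/\beta$ that is schedulable at speed $s$. Implied constants depend only on $s$ unless stated otherwise.

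A *route* $P$ is a walk from a source to a sink, and $|P|$ is its number of links. A *flow* $f$ assigns rates $f(P)\ge0$ to finitely many routes, and thereby a load $f(e)$ to each link. For a region $g$, let $f|_g$ be the load vector restricted to links with sender in $g$, and let $f(g)$ be its sum.

The *airtime* $\|f\|$ is the least length of a conflict-free timetable in which each link $e$ is active for time at least $f(e)$. Airtime is monotone, homogeneous and subadditive. A set $A$ of queries is *$s$-feasible* if some flow of airtime at most $s$ sends $r_i$ from each $v\in S_i$, for each $i\in A$.

**Lemma 1.** *A set that is schedulable at speed $s$ is $s$-feasible. The converse holds for divisible units. It holds for whole units if each source of each query uses a single route of at most $2R$ links.*

*Proof.* Divide the traffic delivered by time $T$ by $T$. This gives a flow of airtime at most $s$ with source rates $r_i-O(1/T)$. The attainable rate vectors form a projection of a polyhedron, which is closed. This proves the first claim.

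Conversely, scale a timetable for $f$ to a frame of length $F$ and repeat it. At speed $s$, each hop of a route $P$ can carry $Ff(P)$ data per frame. For whole units, choose $F$ to divide every period. Each hop then carries $\chi_i$ in any interval of length $p_i$, so each unit advances one hop per period.

For divisible units, let $J$ be the largest route length and put $F=\min_ip_i/(J+2)$. Start query $i$ in the first frame that begins at or after $a_i+F$. Inject $Ff(P)$ into each route per frame, and advance all packets one hop per frame. The data are available, since a source has produced at least $(y-a_i)r_i$ by time $y$. The last packet of the $j$-th unit is injected in a frame that begins before $a_i+2F+jp_i$. It arrives by $a_i+(j+1)p_i$, which is two periods after its release. ∎

## III. Real-time Schedule at Unit Speed

### A. Necessary Conditions for Schedulability

Partition the plane into half-open square *cells* of side $\rho/3$. For an integer $M$, a *window* is any $M\times M$ block of cells.

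**Lemma 2.** *For every load vector $f$, with $g$ ranging over cells and $W$ over windows,*
$$\max_gf(g)\le\|f\|\le64\max_gf(g),\qquad \|f\|\le(1+7/M)^2\max_W\big\|f|_W\big\|.$$

*Proof.* A cell has diameter less than $\rho/2$, so its links conflict pairwise. Cells separated by seven rows or columns are more than $2\rho$ apart. Color the cells by their coordinates modulo $8$, and serve the $64$ colors in turn. This proves the first two inequalities.

For the last, arrange windows in a grid with gaps of seven cells, and run their timetables in parallel. Do this for each of the $(M+7)^2$ shifts of the grid. Every link is served in $M^2$ shifts, so the result is a timetable for $M^2f$. ∎

Distant traffic occupies the surroundings of its sink for about $\rho$ hops. This limits its total rate.

**Lemma 3.** *If a flow has $f(g)\le1$ for every cell, then $\sum_Pf(P)\min\{|P|,\rho\}\le121k$.*

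*Proof.* The last $\min\{|P|,\lceil\rho\rceil\}$ senders of $P$ are within $\lceil\rho\rceil<5\rho/3$ of its sink. They lie in the $11\times11$ block of cells centered on the cell of that sink. These $k$ blocks carry total load at most $121k$. ∎

Let $\mathrm{hop}(v)$ be the hop distance from $v$ to the nearest sink. Define the *size* of query $i$ by
$$\sigma_i=r_i\sum_{v\in S_i}\min\{\mathrm{hop}(v),\rho\}.$$
Lemmas 1–3 give a necessary condition.

**Theorem 1.** *If $A$ is schedulable at unit speed, then $\sum_{i\in A}\sigma_i\le121k$.*

### B. Sufficient Conditions for Schedulability

Cut each cell into $\lceil\rho/2\rceil^2\le\rho^2$ equal square *tiles*. A tile has diameter less than $1$, so it contains at most two nodes of any shortest path. A shortest route from $v$ therefore has at most
$$\min\{\mathrm{hop}(v),2\rho^2\}\le2\rho\min\{\mathrm{hop}(v),\rho\}$$
senders in a cell. By Lemma 2, shortest routes serve $A$ with airtime at most $128\rho\sum_{i\in A}\sigma_i$. Lemma 1 now gives a sufficient condition.

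**Theorem 2.** *In either delay model, $A$ is schedulable at unit speed if $\sum_{i\in A}\sigma_i\le1/(128\rho)$.*

### C. Efficient Algorithm for Selecting Queries

Here we assume that each query is schedulable alone. The algorithm of [1] also needs such an assumption. It may return a single query of sink load at most one, and the winding route of [1] shows that such a query need not be schedulable.

Sort the queries by decreasing $w_i/\sigma_i$, with those of size zero first. Take the longest prefix of total size at most $1/(128\rho)$. Return this prefix or the heaviest single query, whichever weighs more.

**Theorem 3.** *In either delay model, if each query is schedulable alone, this algorithm is an $O(\rho k)$-approximation at unit speed.*

*Proof.* The output is schedulable by Theorem 2 or by assumption. If the prefix contains all queries, it is optimal. Otherwise the prefix and the next query form an optimal fractional knapsack solution for a capacity above $1/(128\rho)$. The fractional optimum is concave and nondecreasing in the capacity, and at capacity $121k$ it is at least $\mathrm{OPT}$ by Theorem 1. So these queries weigh at least $\mathrm{OPT}/(128\cdot121\rho k)$. The output has at least half of that weight. ∎

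## IV. Drop Overloaded Queries with Extra Speed

Fix $s>1$ and put $t=\lceil s\rceil\ge2$. Since $t-1<s$, we can fix an integer $M\ge3$ with
$$(1+7/M)^2\,(t-1+15000\,t/M)\le s.\tag{1}$$
We will select queries so that, in every window, almost all of the load belongs to $t-1$ of them.

### A. Efficient Algorithm for Routing and Selecting Queries

The algorithm has three phases.

**Phase I: fractional selection.** Maximize $\sum_iw_ix_i$ over $x\in[0,1]^c$ and link flows $f_i$ that send $x_ir_i$ from each node of $S_i$ to the sinks, subject to
$$\sum_if_i(g)\le1\ \text{ for all cells }g,\qquad \big\|f_i|_W\big\|\le x_i\ \text{ for all }i\text{ and windows }W.$$
At most $nM^2$ windows contain nodes. A conflict-free set in a window has at most $M^2$ links. With one duration variable for each query, window and such set, this is a linear program of polynomial size. Its value is at least $\mathrm{OPT}$ by Lemmas 1 and 2. If the value is zero, return the empty set.

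By Lemma 2 and (1), each query with $x_i>0$ is $s$-feasible alone. Let $w^*$ be the largest weight of such a query. Discard all queries with $x_i<1/c$, and let $B=\sum_iw_ix_i$ over the others. Then
$$\mathrm{OPT}\le B+w^*.\tag{2}$$

Decompose each $f_i/x_i$ into at most $2n^2$ simple routes, discarding cycles. For each route, examine the tiles one at a time. If the route currently has more than $M$ senders in a tile, replace the part between the first and last of them by one link.

This only removes senders, so no cell load increases. Each new link replaces at least $M$ original links with senders in its tile. Hence the new links of a query have load at most $1/M$ per cell.

Call the resulting flow $h_i$, and regard routes of different queries as distinct. A route $P$ of query $i$ has rate $h(P)$ and *mass* $\mu(P)=x_ih(P)$. Thus $\mu=\sum_ix_ih_i$. Every route has at most $M\rho^2$ senders in a cell, and
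$$h_i(g)\le1,\qquad\mu(g)\le1,\qquad\big\|h_i|_W\big\|\le1+64/M.\tag{3}$$

A route is *tiny* if $h(P)<1/(2Mcn^3)$. The loads of all tiny routes, summed over all links and queries, total at most $1/M$. Any other route is *short* if $|P|\le\rho$ and *long* otherwise. Let $\mathcal P$ be the set of long routes.

**Phase II: handover.** Few queries will be selected, so we can reserve a small share of each long route for the traffic of others. A route that has met enough other routes hands its traffic over to them. The part before this point is its *stem*. We draw a stem as a polygonal curve, possibly a single point or empty.

We use Fleiner's theorem [10]: *given two matroids on a finite set, each with a linear order, one can find in polynomial time a common independent set $K$ such that every $e\notin K$ is spanned, in one of the matroids, by the elements of $K$ that precede $e$ in that matroid's order.*

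**Lemma 4.** *In polynomial time we can assign to each $P\in\mathcal P$ an initial part $P^\circ$, its stem, and a list $\Lambda(P)$ of queries, with the following properties.*

*(a) $\sum_{i\in\Lambda(P)}x_i\le4M$.*

*(b) If $P^\circ$ and $Q^\circ$ intersect, where possibly $P=Q$, then one of $P,Q$ lists the query of the other.*

*(c) The traffic of each $P$ can be rerouted so that it first uses links of $P$ with senders in $P^\circ$. It then either has reached a sink, or passes by at most one handover link to a long route $Q$ and follows $Q$ to its end. The rate $\nu_i(Q)$ that query $i$ hands to $Q$ satisfies*
$$\nu_i(Q)\le4\mu(Q)/M,\qquad\sum_ix_i\nu_i(Q)\le4\mu(Q).$$

*Proof.* Put $\eta=1/(2M^2c^3n^3)$ and define the quotas
$$b(P)=\lceil\mu(P)/\eta\rceil,\qquad b_i(P)=\lceil x_i\mu(P)/(M\eta)\rceil.$$
Both quantities being rounded are at least $1$, so rounding at most doubles them. Also $b(P)\le1/\eta$.

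A *contact* is a tuple $(P,u,Q,v)$, where $u$ is a node of the long route $P$, $v$ is a node of the long route $Q$, and $u,v$ are within distance $1$. We call $P$ its first side and $Q$ its second side. The ground set has $1/\eta+1$ copies of each contact.

A set is independent in the first matroid if, for all $P$ and $i$, it has

- at most $b(P)$ elements with first side $P$, and
- at most $b_i(P)$ elements with first side $P$ and second side in query $i$.

These constraints are laminar, so they define a matroid. Order its elements by the position of $u$ along $P$, breaking ties arbitrarily. Define the second matroid and its order by exchanging the sides. Let $K$ be given by Fleiner's theorem.

Call $P$ *full* on a side if it occurs on that side in $b(P)$ elements of $K$. If $P$ is full on neither side, put $P^\circ=P$ and leave its traffic alone. Otherwise, for each full side, find the last node of $P$ used by those $b(P)$ contacts. Choose the side for which this node comes earliest, and call the node $z(P)$. The stem is the path on the nodes strictly before $z(P)$. Split the traffic of $P$ into $b(P)$ equal parts, and hand one part over at each contact of the chosen side.

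Put $i$ in $\Lambda(P)$ if the quota $b_i(P)$ is met by $K$ on either side. On one side the quotas that are met sum to at most $b(P)\le2\mu(P)/\eta$. The corresponding $x_i$ therefore sum to at most $2M$, which proves (a).

For (b), an intersection point is within $1/2$ of a node $u$ of $P^\circ$ and of a node $v$ of $Q^\circ$. Some copy of $(P,u,Q,v)$ is outside $K$. By symmetry, assume that earlier elements of $K$ span it in the first matroid. They meet one of the two quotas that apply to it. Meeting $b(P)$ would place $z(P)$ at or before $u$, contrary to $u\in P^\circ$. So they meet the quota for the query of $Q$, and $P$ lists that query.

For (c), each part handed over by query $i$ has rate $h(P)/b(P)\le\eta/x_i$. Counting both sides, $Q$ receives at most $2b_i(Q)$ parts from query $i$ and at most $2b(Q)$ parts in all. The two bounds follow. ∎

Let $o_i\le h_i$ be the *own load* of query $i$. It consists of its short routes, and of rate $h(P)$ on the links with senders in $P^\circ$ for each of its long routes $P$.

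**Phase III: sampling.** Put
$$\ell=12+\lceil\log_{4/3}k\rceil,\qquad\alpha=\frac{\varepsilon}{\rho k^{1/t}\ell^3},$$
where $\varepsilon\in(0,1)$ is a small constant depending on $s$. Form $A$ by taking each query $i$ independently with probability $\alpha x_i$. Let $\nu$ be the flow with rate $\sum_{i\in A}\nu_i(Q)$ on the whole of each long route $Q$.

For nonnegative numbers $y_i$, let $\mathrm{rest}(y_i)$ be their sum over $i\in A$ with the $t-1$ largest terms omitted. Accept $A$ if, for all windows $W$ and cells $g$,
$$\mathrm{rest}(o_i(W))\le1/M,\qquad\nu(g)\le(4t+1)/M.\tag{4}$$
Return $A$ if it is accepted and weighs more than $w^*$. Otherwise return the single query of weight $w^*$.

**Lemma 5.** *An accepted set is $s$-feasible.*

*Proof.* Use the routing of Lemma 4 and fix a window. By (3), the $t-1$ largest own loads in it need airtime at most $(t-1)(1+64/M)$. The other own loads and the tiny routes need at most $2/M$.

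Suppose that a handover link into $Q$ has its sender in the cell $g$. Then $Q$ has a sender within distance $2$ of that node, and hence in the $7\times7$ block around $g$. So handover links and the traffic that follows them have load at most $50\max_{g'}\nu(g')$ per cell. They need airtime at most $3200(4t+1)/M$.

The total is at most $t-1+15000t/M$. Now apply Lemma 2 and (1). ∎

### B. Counting Conflicts Among Queries

In this subsection windows are closed squares. A window is *remote* if its distance from every sink exceeds $2\rho$. At most $(M+13)^2k$ windows are not remote, and no short route enters a remote window.

For $X\subseteq\mathcal P$, let $\mu(X)$ be its total mass. Let $\mu_i(X,W)$ be the mass of the routes of query $i$ in $X$ whose stems meet $W$. With $\theta=(M+8)^2/\rho$, we have for remote $W$
$$\mu(\mathcal P)\le k\theta,\qquad\sum_i\mu_i(\mathcal P,W)\le\theta,\qquad\mu_i(\mathcal P,W)\le x_i\theta.\tag{5}$$
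The first bound follows from Lemma 3. For the others, a route that meets $W$ has a node within $1/2$ of $W$, followed by at least $\lceil\rho\rceil$ links. The senders of the first $\lceil\rho\rceil$ of these links lie in $W$ enlarged by four cells on each side. Apply the cell bounds of (3) to this block, for $\mu$ and for $h_i$.

The remote windows split into $(M+1)^2$ families of pairwise disjoint windows. Fix one family $\mathcal W$, and ignore routes with empty stems. For $1\le j\le t$ define
$$Y_j(X)=\sum_{i_1,\dots,i_j}\ \max_{W\in\mathcal W}\ \prod_{a=1}^j\mu_{i_a}(X,W).$$
A tuple of queries is counted once here, however many windows it shares.

A *string graph* is the intersection graph of finitely many path-connected sets in the plane. We use the separator theorem [15]: *from a string graph with $e$ edges one can delete $O(\sqrt e)$ vertices so that the others split into two parts, with no edge between them, each containing at most two thirds of all vertices.*

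**Lemma 6.** *Let $\Delta\ge\theta$. Suppose that for each $P\in X$, the routes of $X$ whose queries are in $\Lambda(P)$ have mass at most $\Delta$. Put $\zeta=C_0\sqrt{\Delta\mu(X)}$, where $C_0\ge1$ is an absolute constant. Then there are $X_1,X_2\subseteq X$ such that*
$$\mu(X_1),\mu(X_2)\le\tfrac23\mu(X)+\zeta,\qquad\mu(X_1)+\mu(X_2)\le\mu(X)+\zeta,$$
*and $Y_j(X)\le Y_j(X_1)+Y_j(X_2)$ for all $j$.*

*Proof.* Call two routes of $X$ *related* if their stems intersect or meet a common window of $\mathcal W$. We first show that the sum of $\mu(P)\mu(Q)$ over unordered related pairs, including $P=Q$, is at most $37\Delta\mu(X)$.

Let $\mathrm{out}(P)$ consist of the routes of $X$ whose queries are in $\Lambda(P)$ and whose stems intersect $P^\circ$. By Lemma 4(b), pairs with intersecting stems contribute at most $\Delta\mu(X)$. The same lemma gives $P\in\mathrm{out}(P)$, so $\mu(P)\le\Delta$.

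For the other pairs, sample each $P$ independently with probability $\mu(P)/(6\Delta)$. Keep a sampled $P$ if no other member of $\mathrm{out}(P)$ is sampled. The kept stems are pairwise disjoint. Join two of them if some window of $\mathcal W$ meets both and no other kept stem.

Draw each such edge as a shortest segment between the parts of the two stems in that window. These segments lie in disjoint windows, and their interiors avoid all kept stems. Contracting the stems shows that the graph is planar. Its expected number of edges is therefore at most $3\mu(X)/(6\Delta)$.

Now let $P,Q$ have disjoint stems that meet $W\in\mathcal W$. The routes that lie in $\mathrm{out}(P)\cup\mathrm{out}(Q)$ or whose stems meet $W$ have mass at most $3\Delta$. With probability at least $1/2$, none of them other than $P,Q$ is sampled. Hence $P$ and $Q$ are joined with probability at least $\mu(P)\mu(Q)/(72\Delta^2)$. These pairs contribute at most $36\Delta\mu(X)$, as required.

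Enlarge each stem by the windows of $\mathcal W$ that it meets. The enlarged sets are path-connected, and they intersect exactly when the routes are related. Take $U\mu(P)$ copies of each set, where $U$ is a common denominator of the masses. The resulting string graph has $U\mu(X)$ vertices and at most $37U^2\Delta\mu(X)$ edges. It therefore has a separator of at most $U\zeta$ vertices.

Let $X_1$ consist of the routes with no copy in the second part, and $X_2$ of those with no copy in the first. The mass bounds follow by counting copies. The copies of all routes whose stems meet a given window of $\mathcal W$ form a clique. So these routes all lie in $X_1$ or all lie in $X_2$, which proves the inequality for $Y_j$. ∎

The hypothesis of Lemma 6 can fail when one query owns a large part of $X$. We remove such queries at each step of a recursion and count them separately.

**Lemma 7.** $Y_t(\mathcal P)=O(k\ell^{3t}/\rho^t)$.

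*Proof.* Put $L=4MC_0^2\ell^2$ and $D=3t\ell L\theta$. By (5), it suffices to prove that
$$Y_j(X)\le\mu(X)D^{j-1}\qquad(X\subseteq\mathcal P,\ 1\le j\le t).$$
We use induction on $j$. The case $j=1$ is immediate. For $j\ge2$, put $E=tL\theta D^{j-2}$.

If $\mu(X)\le L\theta$, then $Y_j(X)\le\mu(X)^j\le E\mu(X)$.

Otherwise, call a query *large* if the rates $h(P)$ of its routes in $X$ sum to at least $\mu(X)/L$. The values $x_i$ of the large queries sum to at most $L$. By the last bound in (5) and induction, tuples containing a large query contribute at most
$$jL\theta\,Y_{j-1}(X)\le E\mu(X).$$

Delete the routes of the large queries. By Lemma 4(a), the remaining set satisfies the hypothesis of Lemma 6 with $\Delta=4M\mu(X)/L\ge\theta$. For this set $\zeta\le\mu(X)/\ell$. Since $\ell\ge12$, we obtain sets $X_1,X_2$ with
$$Y_j(X)\le E\mu(X)+Y_j(X_1)+Y_j(X_2),$$
$$\mu(X_1),\mu(X_2)\le\tfrac34\mu(X),\qquad\mu(X_1)+\mu(X_2)\le(1+1/\ell)\mu(X).$$

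Repeat this step on $X_1$ and $X_2$ until every mass is at most $L\theta$. Since $\mu(X)\le k\theta$, there are at most $\ell$ levels. Each level has total mass at most $(1+1/\ell)^\ell\mu(X)\le3\mu(X)$. Thus $Y_j(X)\le3\ell E\mu(X)=\mu(X)D^{j-1}$. ∎

### C. Approximation Bound

**Lemma 8.** *If $\varepsilon$ is small enough, $A$ is accepted with probability at least $3/4$.*

*Proof.* Whichever $t-1$ or fewer indices are removed from $A$, the remaining $y_i$ sum to at least $\mathrm{rest}(y_i)$. Choosing indices one at a time gives
$$\mathrm{rest}(y_i)^t\le\sum_{\substack{i_1,\dots,i_t\in A\\ \text{distinct}}}y_{i_1}\cdots y_{i_t}.\tag{6}$$
In particular, $\mathbb E\,\mathrm{rest}(y_i)^t\le(\alpha\sum_ix_iy_i)^t$.

Every window has $\sum_ix_io_i(W)\le M^2$. So the sum of $\mathbb E\,\mathrm{rest}(o_i(W))^t$ over the windows that are not remote is at most $(M+13)^2k(\alpha M^2)^t=O(\varepsilon^t)$.

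In a remote window, own load comes only from stems, each with at most $M^3\rho^2$ senders there. Hence $x_io_i(W)\le M^3\rho^2\mu_i(\mathcal P,W)$. Maximize each term of (6) over $W\in\mathcal W$ before taking expectations. Lemma 7 gives
$$\mathbb E\max_{W\in\mathcal W}\mathrm{rest}(o_i(W))^t\le(\alpha M^3\rho^2)^t\,Y_t(\mathcal P)=O(\varepsilon^t).$$
There are $(M+1)^2$ families $\mathcal W$. By Markov's inequality, the first test in (4) fails with probability $O(\varepsilon^t)$.

For the second test, put $\beta_Q=4\mu(Q)/M$ and $\xi_Q=\mathrm{rest}(\nu_i(Q))^t/\beta_Q^{t-1}$. Lemma 4(c) and the inequality $y\le\beta+y^t/\beta^{t-1}$ give
$$\nu(Q)\le t\beta_Q+\xi_Q,\qquad\mathbb E\,\xi_Q\le(\alpha M)^t\beta_Q.$$
By (3), every cell therefore has $\nu(g)\le4t/M+M\rho^2\sum_Q\xi_Q$. The last term does not depend on $g$. By (5), its expectation is $O(\alpha^tk\rho)=O(\varepsilon^t)$. So the second test also fails with probability $O(\varepsilon^t)$. ∎

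**Theorem 4.** *Fix $s>1$, and assume divisible units with $d_i\ge2p_i$. The algorithm runs in polynomial time and always returns a set schedulable at speed $s$. With probability at least $1/2$, its approximation ratio is*
$$O\big(\rho\,k^{1/\lceil s\rceil}\log^3(2k)\big).$$

*Proof.* Each phase takes polynomial time. Schedulability follows from Phase I and Lemmas 1 and 5. The timetable is assembled from those of the linear program as in Lemma 2.

If $w^*\ge\alpha B/16$, then (2) gives $\mathrm{OPT}=O(w^*/\alpha)$. Otherwise $\mathrm{OPT}\le2B$. The weight of $A$ then has mean $\alpha B$ and variance at most $w^*\alpha B\le(\alpha B)^2/16$. By Chebyshev's inequality, it is at least $\alpha B/2$ with probability at least $3/4$. Together with Lemma 8, this gives ratio $O(1/\alpha)$ with probability at least $1/2$. ∎

## V. Hardness Results

Fix $s\ge1$ and put $\tau=\lfloor s\rfloor+1$. Let $\Gamma$ be a graph on $N$ vertices. An instance *encodes* $\Gamma$ if its network is a tree, it has one query of unit weight for each vertex, and

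- every independent set is $1$-feasible with one simple route for each source of each query;
- no $\tau$-clique is $s$-feasible.

A simple route in a tree has at most $2R$ links. By Lemma 1, independent sets, and in particular single queries, are then schedulable in both delay models.

Our nodes are points of $\mathbb Z^2$, so two nodes are adjacent exactly when they differ by a unit step. A *comb* of height $H$ is the path that repeats $H$ times the following moves: up $H$, right $2$, down $H$, right $2$. It has width $4H$ and $2H^2$ vertical links.

### A. Arbitrary Speeds

**Lemma 9.** *For each integer $1\le q\le N$, we can encode $\Gamma$ in polynomial time with $k=q^\tau$ and $\rho=\Theta(N/q)$.*

*Proof.* Put
$$\gamma=\frac{\tau-s}{2\tau},\quad m=\tau\Big\lceil\frac Nq\Big\rceil,\quad H=m\Big\lceil\frac{128(\tau+14)}{\gamma}\Big\rceil,\quad\rho=2(\tau+14)H.$$
Divide the vertices into $q$ groups of size at most $\lceil N/q\rceil$. For each ordered $\tau$-tuple of groups, with repetition allowed, build a *corridor* of $m$ horizontal lanes at heights $2,4,\dots,2m$. Give each vertex of those groups its own lane. The sources of a query are the left ends of its lanes, and every query has rate $r=(1-\gamma)/(2H^2)$.

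For each $\tau$-clique among the vertices of a corridor, insert a *station*, in which the lanes of that clique are *marked*. Measure the abscissa from the left end of the station.

1. Lane $j$ runs right to abscissa $2(m-j)+2$. It rises by $H$ times the number of marked lanes below it, and continues right to abscissa $2m+2$.
2. Over the next $4H$ columns, marked lanes follow a comb of height $H$ and the others run straight.
3. The lanes return to their original heights by the mirror image of step 1.

Upper lanes rise first, and each marked lane has a gap of $H+2$ above its base. So the lanes are disjoint induced paths with no edge between them. A station has width at most $12H$ and height at most $(\tau+2)H$. Its diameter is therefore at most $\rho/2$.

Place straight stretches of length $3\rho$ before, between and after the stations. Stack the corridors with vertical gaps of $3\rho$, and attach their right ends to one vertical path. Put a sink on this path at height $0$ of each corridor. The network is a tree.

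Every $\tau$-clique has a station, which its traffic cannot avoid. The vertical links of its combs conflict pairwise and have total load $\tau(1-\gamma)>s$.

For an independent set, route each lane to the sink of its corridor. At most one comb per station is used, and different stations do not interfere. So the vertical links of the combs need airtime at most $1-\gamma$.

It remains to schedule the other links. A cell meets the routes of at most one corridor, and at most one station. In a cell, a route has at most $\rho/3+1$ horizontal links, $2\tau H$ vertical links from steps 1 and 3, and $2m$ links on the final vertical path. These total at most $2\rho$. By Lemma 2, they need airtime at most
$$64\cdot2\rho mr\le128(\tau+14)m/H\le\gamma.$$
The total airtime is at most $1$. ∎

### B. Integer Speeds

At an integer speed, $s$ queries can fill a bottleneck exactly. Any further traffic then overloads it.

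**Lemma 10.** *Let $s$ be an integer. For each integer $1\le k\le N^s$, we can encode $\Gamma$ in polynomial time with $k$ sinks and $\rho=\Theta(N^s/k)$.*

*Proof.* Put $m=\lceil N^s/k\rceil$, $H=11m$, $\rho=20H$ and $\omega=2H^2+\rho+2$. A *pipe* consists of $N+3\rho$ steps to the right, a comb of height $H$, and $3\rho$ further steps to the right. Stack $km$ pipes with their base lines $3\rho$ apart, and attach their right ends to one vertical path. Divide them into $k$ groups of $m$ consecutive pipes. Place a sink on the vertical path just below each group.

Assign a separate pipe to each nonempty clique $C$ of at most $s$ vertices. There are at most $N^s$ such cliques. Each member of $C$ has the first $N$ nodes of this pipe as sources. Each vertex adjacent to all of $C$ has its first node as a source. Every query has rate $1/(N\omega)$.

Two rightward links on one horizontal line conflict exactly when their starting abscissae differ by at most $\rho+1$. Take the $\rho+2$ consecutive horizontal links of a pipe centered on its comb, together with the $2H^2$ vertical links. Any two of these either are horizontal links on the base line, or have senders within $13H+1\le\rho-1$. So these $\omega$ links conflict pairwise. An $(s+1)$-clique puts load at least $(sN+1)/(N\omega)$ on each of them, in the pipe of any $s$ of its members. It is therefore not $s$-feasible.

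An independent set contains either one member of $C$ and no common neighbor of $C$, or no member of $C$. In both cases each link of the pipe has load at most $1/\omega$. Route every pipe down to the sink of its group, and divide one unit of time into $\omega$ equal slots.

Different pipes do not interfere. In $\rho+2$ slots, serve the horizontal links by abscissa modulo $\rho+2$. In the other $2H^2$ slots, serve the vertical links of each comb one at a time. The final vertical path has load at most $m/\omega$ per link, so it needs at most $(\rho+2)m\le2H^2$ slots. It is at distance at least $3\rho$ from every comb, and can share the slots of their vertical links. ∎

### C. Inapproximability

**Theorem 5.** *Fix $s\ge1$ and $0<\delta<1$. In either delay model, approximation at speed $s$ is NP-hard within the factor*
$$\big(\rho\,k^{1/(\lfloor s\rfloor+1)}\big)^{1-\delta}.$$
*If $s$ is an integer, it is also NP-hard within $(\rho k)^{(1-\delta)/s}$.*

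*Both statements hold for tree networks with unit weights in which each query is schedulable alone. They remain true under any one of the restrictions $k=1$, $\rho=O(1)$, or $k=\Theta(\rho^a)$ for a fixed rational $a>0$. In the last case the constants also depend on $a$.*

*Proof.* For every $\delta'>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta'}$ from those with independence number at most $N^{\delta'}$ [16], [17]. Take $\delta'=\delta/(2\tau)$ and encode the graph.

In the first case, $\mathrm{OPT}\ge N^{1-\delta'}$. In the second, an $s$-feasible set contains no $\tau$-clique and no independent set of more than $N^{\delta'}$ vertices. By the Erdős–Szekeres bound on Ramsey numbers, it has fewer than $(N^{\delta'}+1)^{\tau-1}$ vertices. The gap is $\Omega(N^{1-\delta/2})$.

In Lemma 9 we have $\rho k^{1/\tau}=\Theta(N)$, and in Lemma 10 we have $(\rho k)^{1/s}=\Theta(N)$. For large $N$, the gap therefore exceeds the stated factor. The three restrictions are obtained with $q=1$, $N$ or $\lceil N^{a/(a+\tau)}\rceil$ in Lemma 9, and with $k=1$, $N^s$ or $\lceil N^{sa/(a+1)}\rceil$ in Lemma 10. ∎

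The same reductions exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $k=1$, they show that the exponent of $\rho$ in Theorems 3 and 4 is optimal. With bounded $\rho$, they show that the exponent $1/\lceil s\rceil$ of $k$ is optimal, by the first statement for non-integer $s$ and by the second for integer $s$.

## VI. Conclusions

We determined the optimal exponents of the interference range and of the number of sinks for weighted query selection. For divisible units they are $1$ and $1/\lceil s\rceil$, assuming at unit speed that each query is schedulable alone. For whole units at unit speed, under the same assumption, both exponents are $1$. The improvement over [1] is asymptotic. Our constants are large, as is the degree of the polynomial running time in Theorem 4.

When $s=1$ or $s$ is not an integer, the exponents also match along every curve $k=\Theta(\rho^a)$. For integer $s\ge2$ we proved each exponent optimal separately, and a gap remains when both parameters grow. It is also open whether Theorem 4 extends to whole units with prescribed deadlines, or to the physical interference model.
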